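# Online Convex Optimization With Time-Varying Constraints and Two-Point Feedback: The Cost of Drift Is Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers an agent that faces time-varying convex losses and constraints in $\mathbb R^n$ and observes their values at only two points per slot. For a horizon $T$ and a benchmark sequence with drift $\Delta$, Cao and Liu obtained regret $O(n^2\sqrt{T\Delta})$ and signed constraint violation $O(nT^{3/4}\Delta^{1/4})$. Under the same assumptions, we give an algorithm with regret $O(\sqrt{nT(1+\Delta)})$ whose violation, counted without cancellation, is $\min\{n^2(1+\Delta),\sqrt{nT(1+\Delta)}\}$ up to logarithmic factors. The violation is thus nearly linear in the drift and only polylogarithmic in the horizon. If the Lagrange multipliers are bounded, the regret can be reduced to the same order. We then prove lower bounds for all randomized algorithms. They match the first regret bound up to a constant, and the other bounds up to logarithmic factors, jointly in $n$, $T$, and $\Delta$. The running time is polynomial in $T$ for fixed $n$, but exponential in $n$.**

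***Index Terms*—Bandit feedback, constrained optimization, dynamic regret, minimax lower bounds, online convex optimization (OCO).**

## I. Introduction

In online convex optimization (OCO), an agent commits to an action before the loss of the current slot is known. When the constraints are also unknown and changing, the agent is judged by two quantities: its regret against the per-slot optima, and its accumulated infeasibility. Both depend on the drift $\Delta$, the total distance traveled by those optima.

Regret against a moving benchmark was introduced by Zinkevich in [1]. Learning from function values was studied in [2] for one query per slot and in [3] for several. With two queries, the optimal static regret is $\Theta(\sqrt{nT})$ [4], [5], and dynamic regret $O(\sqrt{nT(1+\Delta)})$ was obtained in [6]. With gradient feedback, bounds without a power of $T$ are known for smooth strongly convex losses [7] and for nonsmooth problems with a fixed minimizer [8]. These works have no unknown constraints.

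Time-varying constraints with bandit feedback were treated in [9]–[11]. The closest result is [10, Theorem 2], in which Cao and Liu proved regret $O(n^2\sqrt{T\Delta})$ and signed violation $O(nT^{3/4}\Delta^{1/4})$ for a known drift $\Delta=\Omega(1)$. For *hard* violation, in which feasible slots do not offset infeasible ones, a two-point bound of $O(n^2T^{3/4})$ was given in [11] for a static benchmark.

Better rates have since been found under richer feedback. For a static benchmark, Sinha and Vaze [12] achieved regret $O(\sqrt T)$ with hard violation $O(\sqrt T\log T)$. Projection onto the revealed constraint sets lowers the violation to $O(\sqrt T)$ [13], and to $O(T^{1/3})$ in the plane [14]; see also [15]. For a dynamic benchmark, regret and violation of order $\sqrt{T(1+\Delta)}$ were obtained in [16], up to a logarithm, and by Supantha and Sinha [17], who project onto each constraint set. Bounds linear in the drift were shown in [18] under smoothness and strong convexity. To our knowledge, all earlier violation bounds for general convex problems with drift contain a power of $T$.

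We remove this power of $T$ under two-point feedback and determine the dimension factor that replaces it. The contributions are the following.

1) Under the assumptions of [10], Algorithm 1 has regret $O(\sqrt{nT(1+\Delta)})$ and hard violation $O(\min\{n^2(1+\Delta)\log^8T,\sqrt{nT(1+\Delta)}\log T\})$ (Theorem 1).
2) With bounded multipliers, regret and violation are both $O(n^2(1+\Delta)\log^7T)$, even if $\Delta$ is unknown (Theorem 2 and Corollary 1).
3) No algorithm can improve the first regret bound by more than a constant, or the other rates by more than logarithmic factors (Theorem 3). In particular, the factor $n^2$ is necessary.

Section II states the problem. Section III develops and analyzes the algorithm, Section IV gives the lower bounds, and Section V concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

### A. Bandit Feedback

The losses $f_t$ and constraint functions $g_t^1,\dots,g_t^m$, $t=1,\dots,T$, are fixed in advance and hidden from the agent. Let $g_t=\max_ig_t^i$. In slot $t$, the agent submits $x_t\in\mathcal X\subset\mathbb R^n$ and draws a unit vector $u_t$. It then observes $f_t$ and $g_t$ at the points $x_t\pm\xi u_t\in\mathcal X$, where $\xi>0$ is small. These are the queries made in [10], although our $u_t$ will not be uniformly distributed.

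Fix a benchmark sequence $x_t^*\in\arg\min_{x\in\mathcal X}\{f_t(x):g_t(x)\le0\}$, with drift $\Delta(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$. The performance metrics are

$$\mathrm{Reg}(T)=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \mathrm{Vio}(T)=\sum_{t=1}^T[g_t(x_t)]^+ .$$

The second dominates each signed violation $\sum_tg_t^i(x_t)$ used in [10].

### B. Assumptions and Preliminaries

Let $\mathbb B$ be the Euclidean unit ball.

*Assumption 1:* The set $\mathcal X$ is closed and convex, and $r\mathbb B\subset\mathcal X\subset R\mathbb B$ for some $r,R>0$.

*Assumption 2:* All $f_t$ and $g_t^i$ are convex and $G$-Lipschitz on $\mathcal X$, and every slot is feasible.

Both hold in the setting of [10]. We rescale so that $R=G=1$; in the original units, all bounds are multiplied by $GR$. The next assumption is used only in Theorem 2 and Corollary 1.

*Assumption 3:* For a known $\Lambda\ge0$, we have $f_t(x)+\Lambda[g_t(x)]^+\ge f_t(x_t^*)$ for all $x\in\mathcal X$ and all $t$.

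It holds with $\Lambda=0$ in the absence of constraints. It holds with $\Lambda=2/s$ if every slot has some point at which $g_t\le-s<0$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We use the norm $\|X\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|X|/s}\le2\}$. It is at most $C$ for a standard normal variable, and for a product of two such variables with any dependence.

## III. Constrained OCO With Bandit Feedback

The agent keeps a distribution over candidate locations of $x_t^*$ and plays near its mean. Each candidate $z$ earns a gain computed from one directional derivative. The benchmark earns, in expectation, a multiple of the current violation, while the distribution as a whole earns almost nothing. Since the distribution tracks every slowly moving candidate, the total violation must be small.

### A. Preliminaries

Given an input $\Delta\ge0$, set

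$$J=\max\Big\{3,\Big\lceil\log_2\frac{T}{n(1+\Delta)}\Big\rceil\Big\},\qquad\varepsilon=2^{-J},\qquad K=3\sqrt J,$$

$$\kappa=\frac{c_0}{nJ^5K},\qquad\beta=\frac{c_0\sqrt\varepsilon}{\kappa},\qquad\sigma=\frac1{360JK}+\frac\beta2,\qquad\mathcal B=\frac{C_0n(1+\Delta)}\kappa .$$

The absolute constants $c_0\le1$ and $C_0\ge1$ are chosen sufficiently small and sufficiently large, in that order. Then

$$\varepsilon T\le n(1+\Delta),\qquad\max\{\beta,\sigma\}\le\frac1\kappa,\qquad\frac1{\sigma\kappa}\le C\min\{nJ^7,\varepsilon^{-1/2}\}.\tag{1}$$

*The tree.* Let $\mathcal N\subset\mathbb B$ be a $1/4$-net of $\mathbb B$ with $|\mathcal N|\le9^n$. Build a tree of depth $J$ in which each node $v$ has a center $z_v$, the root having center $0$. A node $v$ of depth $j<J$ has one child for each $y\in\mathcal N$. That child is centered at the projection of $z_v+2^{-j}y$ onto $(1-\varepsilon)\mathcal X$. For a leaf $\ell$, let $\ell_j$ be its ancestor of depth $j$.

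The children $k$ of each node $v$ carry weights $q_t(k)$ that sum to one and are initially uniform. If $k$ has depth $j$, define

$$\bar\eta_j=\kappa2^j\min\{j^2,J\},\qquad\eta_t(k)=\bar\eta_j\Big(1+\frac1n\ln\frac1{q_t(k)}\Big)^2,\qquad p_t(k\mid v)\propto q_t(k)\eta_t(k).\tag{2}$$

These transition probabilities define a distribution $p_t$ on the leaves, and hence on their centers.

Given a gain function $\Gamma_t:\mathcal X\to\mathbb R$, put $Y_t(\ell)=\Gamma_t(z_\ell)$ at the leaves. Working upward, define $Y_t(v)$ as the unique solution of

$$\sum_{k\text{ child of }v}\tilde q_t(k)=1,\qquad\text{where }\ \tilde q_t(k)=q_t(k)e^{\eta_t(k)(Y_t(k)-Y_t(v))}.\tag{3}$$

The weights are then updated by

$$q_{t+1}(k)=(1-\varepsilon)\tilde q_t(k)+\varepsilon/|\mathcal N|.\tag{4}$$

Write $\mathcal Y_t[\Gamma_t]$ for the value at the root. This functional is monotone and commutes with the addition of constants, so it is $1$-Lipschitz in the supremum norm.

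The construction draws on multiscale weights on trees [19], [20], individual learning rates with an implicit normalizer [21], and the fixed-share step [22]. Its first property is that it tracks the benchmark at a cost linear in the drift.

*Lemma 1:* There are deterministic leaf centers $z_t^*$ with $\|z_t^*-x_t^*\|\le2\varepsilon$ such that, for all gain functions and all $0<\lambda_1\le\dots\le\lambda_T$,

$$\sum_{t=1}^T\lambda_t\big(\Gamma_t(z_t^*)-\mathcal Y_t[\Gamma_t]\big)\le\frac{\lambda_T}\kappa\big(n+12n\Delta(T)+2\varepsilon T\big).$$

*Proof:* See Appendix A. ■

Its second property is that the root value is close to the mean gain.

*Lemma 2:* Fix $q_t$. Let $\Gamma$ be a random gain function with integrable values such that $\|\Gamma(z)-\Gamma(z')\|_{\psi_1}\le b\|z-z'\|$ for all $z,z'$, where $512\kappa J^5b\le1$. Then $\mathcal E=\mathcal Y_t[\Gamma]-\mathbb E_{p_t}\Gamma$ satisfies

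$$\mathbb E\mathcal E\le C\kappa b^2\qquad\text{and}\qquad\mathbb E\mathcal E\le512\kappa J^5b\,\mathbb E\,\mathbb E_{p_t}|\Gamma|+Cb\varepsilon.$$

*Proof:* See Appendix B. ■

The query directions use a regularized form of Lewis's position [23].

*Lemma 3:* Let $e$ be a finitely supported random vector with $\|e\|\le2$. There is a matrix $\varepsilon I\preceq S\preceq3I$ such that, for every $a\in\mathbb B$ and with $0/0=0$,

$$\mathbb E\|S^{-1}e\|\le n,\qquad\mathbb E\frac{\langle a,e\rangle^2}{\|S^{-1}e\|}\ge\|Sa\|^2-\varepsilon\|Sa\|.$$

*Proof:* See Appendix C. ■

### B. Algorithm Development

Let $\bar x_t=\mathbb E_{z\sim p_t}z$. Let $S_t$ be the matrix of Lemma 3 for $e=\bar x_t-z$ with $z\sim p_t$. Define

$$P_0=I,\qquad P_i=(I+4^iS_t^2)^{-1/2},\quad i=1,\dots,3J.$$

The agent draws a *mode* $i$, equal to $0$ with probability $1/2$ and to each other value with probability $1/(6J)$. It independently draws $\gamma\sim N(0,I)$ and sets $u_t=P_i^{-1}\gamma/\|P_i^{-1}\gamma\|$.

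Put $h_t=[g_t]^+$, and let $\lambda_t\ge1$ be a multiplier. Let $\phi=h_t+f_t/\lambda_t$ in mode $0$, and $\phi=h_t$ otherwise. The two queries determine

$$\hat y=\|P_i^{-1}\gamma\|\,\frac{\phi(x_t+\xi u_t)-\phi(x_t-\xi u_t)}{2\xi}.$$

Write $s(z)=\langle\gamma,P_i(\bar x_t-z)\rangle$ and $N(z)=\|P_i(\bar x_t-z)\|$. With $\psi(y)=\operatorname{sign}(y)\min\{(|y|/K-1)^+,1\}$, the gain is

$$\Gamma_t(z)=\begin{cases}\beta\hat y\,s(z),&i=0,\\[2pt]\psi(\hat y)s(z)-\frac12|\psi(\hat y)|\big(|s(z)|-\sqrt{2/\pi}\,N(z)\big),&i\ge1.\end{cases}\tag{5}$$

For $i\ge1$, the subtracted term penalizes candidates displaced along the gradient in either direction. It costs the benchmark at most half of its gain, and it offsets the excess $\mathcal E$ of Lemma 2. The threshold in $\psi$ switches off the scales that are too coarse.

The multiplier grows exponentially with the observed violation, an idea due to Sinha and Vaze [12]:

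$$\lambda_{t+1}=\lambda_t\Big(1+\frac{\sigma\hat h_t}{2\mathcal B}\Big),\qquad\hat h_t=\frac{h_t(x_t+\xi u_t)+h_t(x_t-\xi u_t)}2.\tag{6}$$

**Algorithm 1: Multiscale Tracking With Two-Point Feedback.**

1. Set $\lambda_1=1$ and $\zeta=\varepsilon r/2$. Choose any $0<\xi\le\zeta\varepsilon^4/n^2$.
2. For $t=1,\dots,T$:
   - Compute $p_t$, $\bar x_t$, and $S_t$.
   - Submit $x_t$, drawn uniformly from $\bar x_t+\zeta\mathbb B$.
   - Independently draw $i$ and $\gamma$, and query $x_t\pm\xi u_t$.
   - Form the gain (5), and update by (3), (4), and (6).

Since $(1-\varepsilon)\mathcal X+\varepsilon r\mathbb B\subset\mathcal X$, all actions and queries lie in $\mathcal X$.

### C. Performance Analysis

Let $\mathbb E_t$ denote expectation given the first $t-1$ slots. The main estimate concerns a single slot.

*Lemma 4:* Suppose that $h_t$ is any convex $1$-Lipschitz function minimized over $\mathcal X$ at $x_t^*$, and that $\lambda_t\ge1$ is determined by the past. With $\delta_t=h_t(x_t)-h_t(x_t^*)$,

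$$\mathbb E_t\Big[\sigma\delta_t+\frac\beta{2\lambda_t}\big(f_t(x_t)-f_t(x_t^*)\big)\Big]\le\mathbb E_t\big[\Gamma_t(z_t^*)-\mathcal Y_t[\Gamma_t]\big]+\frac{C\varepsilon}\kappa.$$

*Proof:* See Appendix D. ■

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\Delta(T)\le\Delta$. Then Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{nT(1+\Delta)},\tag{7}$$

$$\mathbb E\,\mathrm{Vio}(T)\le C\min\Big\{n^2(1+\Delta)J^8,\ \sqrt{nT(1+\Delta)}\,J\Big\}.\tag{8}$$

*Proof:* Both $|\mathrm{Reg}(T)|$ and $\mathrm{Vio}(T)$ are at most $2T$. We may therefore assume $T\ge n(1+\Delta)$, which gives

$$\varepsilon^{-1}\le\frac{8T}{n(1+\Delta)}.\tag{9}$$

Here $h_t(x_t^*)=0$, so $\delta_t=[g_t(x_t)]^+$. Convexity and the Lipschitz property give $\delta_t\le\hat h_t\le\delta_t+\xi$, and (1) gives $\sigma\xi\le\varepsilon/\kappa$. Multiply Lemma 4 by $\lambda_t$, sum over $t$, and apply Lemma 1. For $C_0$ large enough,

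$$\sigma\,\mathbb E\sum_t\lambda_t\hat h_t+\frac\beta2\mathbb E\,\mathrm{Reg}(T)\le\frac C\kappa\big(n(1+\Delta)+\varepsilon T\big)\mathbb E\lambda_{T+1}\le\mathcal B\,\mathbb E\lambda_{T+1}.$$

By (6), $\sigma\sum_t\lambda_t\hat h_t=2\mathcal B(\lambda_{T+1}-1)$. Hence

$$\mathcal B\,\mathbb E\lambda_{T+1}+\frac\beta2\mathbb E\,\mathrm{Reg}(T)\le2\mathcal B.\tag{10}$$

Since $\lambda_{T+1}\ge1$, we get $\mathbb E\,\mathrm{Reg}(T)\le2\mathcal B/\beta\le Cn(1+\Delta)\varepsilon^{-1/2}$. With (9), this proves (7).

Substituting $\mathrm{Reg}(T)\ge-2T$ into (10) gives $\mathbb E\lambda_{T+1}\le2+\beta T/\mathcal B\le2+2^J$. Also $\sigma\hat h_t/(2\mathcal B)\le1$, and $\ln(1+x)\ge x/2$ on $[0,1]$. By Jensen's inequality,

$$\mathbb E\,\mathrm{Vio}(T)\le\frac{4\mathcal B}\sigma\mathbb E\ln\lambda_{T+1}\le\frac{Cn(1+\Delta)J}{\sigma\kappa}.$$

Now (1) and (9) yield (8). ■

*Remark 1:* The bounds (7) and (8) are never of larger order than those of [10, Theorem 2]. For fixed $n$ and $\Delta=\Theta(\sqrt T)$, the violation falls from $O(T^{7/8})$ in [10] and $O(T^{3/4})$ in [17] to $O(\sqrt T\log^8T)$. For $\Delta=O(\log T)$, it is polylogarithmic. The proof uses only the feasibility of $x_t^*$, so the theorem applies to every feasible comparator sequence with drift at most $\Delta$.

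Under Assumption 3, the loss and the constraint can be merged into an exact penalty. The *penalty version* of Algorithm 1 keeps $\lambda_t\equiv1$ and uses, in every mode,

$$\phi=h_t=\frac{f_t+(2\Lambda+1)[g_t]^+}{2\Lambda+2}.$$

**Theorem 2:** Let Assumptions 1–3 hold, and let $\Delta(T)\le\Delta$. The penalty version satisfies

$$\mathbb E\Big[\sum_{t=1}^T\frac{|f_t(x_t)-f_t(x_t^*)|}{1+\Lambda}+\mathrm{Vio}(T)\Big]\le C\min\Big\{n^2(1+\Delta)J^7,\ \sqrt{nT(1+\Delta)}\Big\}.\tag{11}$$

*Proof:* For $x\in\mathcal X$, put $F=f_t(x)-f_t(x_t^*)$ and $V=[g_t(x)]^+$. Assumption 3 gives $F\ge-\Lambda V$, so

$$F+(2\Lambda+1)V\ge\max\{|F|,(\Lambda+1)V\}.$$

Thus $x_t^*$ minimizes $h_t$, and the left side of (11) is at most $4\,\mathbb E\sum_t\delta_t$. Apply Lemma 4 with this $h_t$ and with the zero function as the loss. Together with Lemma 1, it gives, for any input $\Delta\ge0$,

$$\mathbb E\sum_t\delta_t\le\frac{Cn(1+\Delta+\Delta(T))}{\sigma\kappa}.\tag{12}$$

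If $T\ge n(1+\Delta)$, conclude by (1) and (9). Otherwise use $\delta_t\le2$. ■

Taking $\Delta=0$ in (12) removes the need to know the drift.

*Corollary 1:* Under Assumptions 1–3, run the penalty version with input $\Delta=0$. Then the left side of (11) is at most $Cn^2(1+\Delta(T))\log^7(2T)$.

*Remark 2:* These results control the positive-part regret and violation that were set aside as difficult in [10, Sec. II-A]. They also hold under gradient feedback, where $\hat y$ can be replaced by the exact directional derivative and $\hat h_t$ by $h_t(x_t)$. They do not retain the computational efficiency of [10], since the tree has up to $9^{nJ}$ leaves.

## IV. Lower Bounds

In this section, $\mathcal X=\mathbb B$ and $m=1$. The agent may be randomized, and in each slot it may query any pair of points in $\mathbb B$.

### A. Preliminaries

Consider random vectors $a_1,\dots,a_\tau$ with conditional mean $\nu\theta$, where $\theta$ is hidden and

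$$\nu=c_1\min\{1,\sqrt{n/\tau}\}$$

for a small absolute constant $c_1$. An *observer* uses its past observations and independent randomness to choose $x_s$ in the unit ball and a matrix $U_s$ with two orthonormal columns. It then sees $U_s^{\mathsf T}a_s$.

The first model confines nearly all the noise to a hidden subspace orthogonal to $\theta$. One point will then be feasible in every slot, although it is hard to find.

*Lemma 5:* Let $d=\lfloor n/2\rfloor$ and $d'=n-d$. Let $\theta\in\mathbb R^n$ be rotationally invariant with $d'\|\theta\|^2\sim\chi^2_{d'}$. Given $\theta$, let $B\in\mathbb R^{n\times d}$ have independent standard Gaussian columns in $\theta^\perp$. Given $(\theta,B)$, draw independently

$$a_s\sim N(\nu\theta,n^{-2}\Sigma),\qquad\Sigma=BB^{\mathsf T}+n^{-2}I.$$

If $n$ is large enough and $\tau\le c_1n^3/\ln n$, then every observer has $\mathbb E\langle\theta,x_s\rangle\le1/8$ for all $s\le\tau$.

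*Proof:* See Appendix E. ■

The second model is a bounded-noise counterpart of the linear instances in [4].

*Lemma 6:* Let $n'=n-1\ge10$, and let $\theta$ be uniform on $[-1/\sqrt{n'},1/\sqrt{n'}]^{n'}$. Given $\theta$, let the vectors $a_s-\nu\theta$ be independent and uniform on the unit sphere of $\mathbb R^{n'}$. Then every observer has $\mathbb E\langle\theta,x_s\rangle\le1/12$ for all $s\le\tau$.

*Proof:* See Appendix F. ■

### B. Performance Limits

**Theorem 3:** There are absolute constants $c,n_0$ with the following property. Let $n\ge n_0$, $T\ge1$, $\Delta\ge0$, and

$$\Psi=\min\Big\{\frac{n^2(1+\Delta)}{\sqrt{\ln n}},\ \sqrt{nT(1+\Delta)},\ T\Big\}.$$

For every agent, each statement below holds on some instance that satisfies Assumptions 1 and 2 and has $\Delta(T)\le\Delta$.

(a) $f_t\equiv0$ and $\mathbb E\sum_tg_t(x_t)\ge c\Psi$.

(b) $g_t\equiv-1$ and $\mathbb E\,\mathrm{Reg}(T)\ge c\Psi$.

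(c) $\mathbb E\,\mathrm{Reg}(T)\ge c\min\{\sqrt{nT(1+\Delta)},T\}$, provided that $\Delta>0$.

The instances in (a) and (b) also satisfy Assumption 3 with $\Lambda=0$.

*Proof:* By averaging, it suffices to construct random instances. Use $k=\min\{T,1+\lfloor\Delta/2\rfloor\}$ independent blocks of length $\tau$, and note that $k\ge\min\{T,(1+\Delta)/3\}$. In any remaining slots, use constant functions (zero unless prescribed otherwise) and keep the benchmark fixed. Within a block, earlier blocks act only as independent randomness for the agent.

*Parts (a) and (b).* Take $\tau=\min\{\lfloor T/k\rfloor,\lfloor c_1n^3/\ln n\rfloor\}$, and generate each block as in Lemma 5. Put $\bar\theta=\theta/\|\theta\|$. Call a block *good* if $\|a_s\|\le10$ and $\langle a_s,\bar\theta\rangle\ge\nu/4$ for all $s\le\tau$.

Write $a_s=\nu\theta+n^{-1}\Sigma^{1/2}\gamma_s$ with $\gamma_s\sim N(0,I)$. Then $\langle a_s,\bar\theta\rangle=\nu\|\theta\|+n^{-2}\langle\gamma_s,\bar\theta\rangle$. Since $\nu\ge c_1/n$, standard Gaussian tail bounds show that each of the events

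$$\tfrac12\le\|\theta\|\le2,\qquad\|B\|\le3\sqrt n,\qquad\|\gamma_s\|\le2\sqrt n,\qquad|\langle\gamma_s,\bar\theta\rangle|\le n^2\nu/4$$

fails with probability at most $Ce^{-cn}$. So a block is good except with probability $Cn^3e^{-cn}$.

Define $\varphi_s(x)=\frac1{10}[\nu/4-\langle a_s,x\rangle]^+$ on a good block, and $\varphi_s\equiv0$ otherwise. These functions are convex, nonnegative, and $1$-Lipschitz, and they vanish at $\bar\theta$. Use them as constraints in (a) and as losses in (b), with benchmark $\bar\theta$. The drift is at most $2(k-1)\le\Delta$.

Let $\tilde x_s$ be the agent's actions if the first formula for $\varphi_s$ were used whether or not the block is good. These are the actions of an observer, and they equal $x_s$ on a good block. Lemma 5 gives $\mathbb E\langle a_s,\tilde x_s\rangle\le\nu/8$. Since $\mathbb E\|a_s\|^2\le C$, the Cauchy–Schwarz inequality yields

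$$\mathbb E\varphi_s(x_s)\ge\frac\nu{80}-C\sqrt{n^3e^{-cn}}\ge\frac\nu{100}$$

for $n\ge n_0$. The total is at least $k\tau\nu/100=c_1k\min\{\tau,\sqrt{n\tau}\}/100\ge c\Psi$.

*Part (c).* Take $\tau=\lfloor T/k\rfloor$, and generate each block as in Lemma 6. Write $x=(x',x'')\in\mathbb R^{n-1}\times\mathbb R$. Draw $b_t$ independently and uniformly from $[0,\min\{1,\Delta\}/(2T)]$. For small $\iota>0$, set

$$x_t^*=(\theta/2,b_t),\qquad f_t(x)=-\tfrac12\langle a_t,x'\rangle,\qquad g_t(x)=\max\{|x''-b_t|,\ \iota\|x-x_t^*\|\}.$$

The only feasible point is $x_t^*$, and the drift is at most $(k-1)+\Delta/2\le\Delta$.

Unless some query has $|x''-b_t|\le2\iota$, the constraint feedback equals $|x''-b_t|$, which reveals nothing about $\theta$ or the $a_t$. The probability of this exception tends to zero with $\iota$. In the limit, Lemma 6 and $\mathbb E\|\theta\|^2=1/3$ give expected regret at least $\frac\nu2(\frac16-\frac1{12})$ in every slot of every block. For small enough $\iota$, the total is at least $k\tau\nu/25$, which proves (c). ■

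*Remark 3:* Up to logarithmic factors, the minimax violation is therefore

$$\min\{n^2(1+\Delta),\ \sqrt{nT(1+\Delta)},\ T\},$$

and it is attainable together with optimal regret. The square-root growth ends at about $T=n^3(1+\Delta)$. Part (c) also shows that Assumption 3 cannot be dropped from Theorem 2.

## V. Conclusion

We have determined, up to logarithmic factors, the minimax regret and violation of constrained OCO with two-point feedback in terms of dimension, horizon, and drift. Over long horizons, each unit of drift costs about $n^2$ in violation, and the same holds for regret when the multipliers are bounded. The exact logarithmic factors remain open, as does the existence of an algorithm that attains these rates in time polynomial in $n$.

## Appendix A: Proof of Lemma 1

Let $x_t^\circ=(1-\varepsilon)x_t^*$. We maintain a leaf $\ell^t$ whose ancestor of depth $j$ has center within $2^{-j}$ of $x_t^\circ$, for every $j$. The root always qualifies. If a node of depth $j-1$ qualifies, then one of its children has center within $2^{-j-1}$ of $x_t^\circ$, by the net property and the nonexpansiveness of projection.

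Choose $\ell^1$ by descending through such children. Afterwards, keep the leaf until some ancestor fails to qualify, and then choose again from the smallest failing depth $j$ downward. Such a *repair at depth $j$* requires $x_t^\circ$ to have moved at least $2^{-j-1}$ since depth $j$ was last chosen. So there are at most $2^{j+1}\Delta(T)$ repairs at depth $j$. The centers $z_t^*=z_{\ell^t}$ satisfy $\|z_t^*-x_t^*\|\le2\varepsilon$.

On $[0,\infty)$, the function $F(x)=nx/(n+x)$ is increasing, concave, $1$-Lipschitz, and bounded by $n$. Its derivative is $(1+x/n)^{-2}$. For a child $k$ of $v$ at depth $j$, the tangent inequality and (2)–(4) give

$$F\Big(\ln\frac1{q_{t+1}(k)}\Big)\le F\Big(\ln\frac1{\tilde q_t(k)}\Big)+2\varepsilon\le F\Big(\ln\frac1{q_t(k)}\Big)-\bar\eta_j\big(Y_t(k)-Y_t(v)\big)+2\varepsilon.$$

Define $\Phi_t(\ell)=\sum_{j=1}^J\bar\eta_j^{-1}F(\ln(1/q_t(\ell_j)))$, which lies in $[0,n/\kappa]$. Dividing by $\bar\eta_j$ and summing along the path to $\ell^t$ yields

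$$\Gamma_t(z_t^*)-\mathcal Y_t[\Gamma_t]\le\Phi_t(\ell^t)-\Phi_{t+1}(\ell^t)+2\varepsilon/\kappa.$$

Set $\ell^{T+1}=\ell^T$. For a repair at depth $j$, we have $|\Phi_{t+1}(\ell^{t+1})-\Phi_{t+1}(\ell^t)|\le2n/\bar\eta_j$. These differences sum to at most

$$\frac{4n\Delta(T)}\kappa\sum_{j=1}^J\frac1{\min\{j^2,J\}}\le\frac{12n\Delta(T)}\kappa.$$

Summation by parts gives $\sum_t\lambda_t(\Phi_t(\ell^t)-\Phi_{t+1}(\ell^{t+1}))\le\lambda_Tn/\kappa$. Combining the last three bounds proves the lemma. ■

## Appendix B: Proof of Lemma 2

We omit the index $t$. Since $q(k)\ge\varepsilon9^{-n}$ and $J\ge3$, a node $k$ of depth $j$ has $\eta(k)\le4\kappa J^32^j$. For a child $k$ of $v$, put

$$X_k=Y(k)-Y(v),\qquad\mathcal E_k=\frac{e^{\eta(k)X_k}-1-\eta(k)X_k}{\eta(k)}\ge0.$$

Equation (3) says that $\sum_kp(k\mid v)(e^{\eta(k)X_k}-1)/\eta(k)=0$, or equivalently $Y(v)=\sum_kp(k\mid v)(Y(k)+\mathcal E_k)$. Iterating this identity gives

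$$\mathcal E=\sum_{j=1}^J\mathbb E_p\mathcal E_{\ell_j},\qquad\mathbb E_p|Y(\ell_j)|\le\mathbb E_p|\Gamma|+\mathcal E\quad(0\le j\le J).\tag{13}$$

Suppose $1/s\ge\eta(k)$ for all children $k$ of $v$. Since $(e^{\eta x}-1)/\eta$ increases with $\eta$, we have $\sum_kp(k\mid v)e^{X_k/s}\ge1$. Since $\sum_kp(k\mid v)X_k\le0$, Jensen's inequality gives the same bound for $-X_k$. Therefore

$$e^{|Y(v)-\Gamma(z_v)|/s}\le\sum_kp(k\mid v)e^{|Y(k)-\Gamma(z_v)|/s}.\tag{14}$$

We claim that $\|Y(k)-\Gamma(z_k)\|_{\psi_1}\le2b2^{-j}$ at depth $j$. This is trivial at the leaves. If it holds at depth $j$, then $\|z_k-z_v\|\le2^{1-j}$ gives $\|Y(k)-\Gamma(z_v)\|_{\psi_1}\le4b2^{-j}$. Taking expectations in (14) with $s=4b2^{-j}$ proves the claim at depth $j-1$.

Consequently, $Z_k=2^j|X_k|/(8b)$ satisfies

$$\mathbb Ee^{Z_k}\le2,\qquad\eta(k)|X_k|\le32\kappa J^3bZ_k\le\frac{Z_k}{4J},\qquad\mathcal E_k\le\tfrac12\eta(k)X_k^2e^{Z_k/4}.\tag{15}$$

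*First bound.* By (15), $\mathbb E\mathcal E_k\le C\eta(k)b^24^{-j}$. For a child drawn from $q$, the quantity $\ln(1/q(k))$ exceeds $n\ln9+x$ with probability at most $e^{-x}$. Hence

$$\sum_kp(k\mid v)\eta(k)\le\bar\eta_j\sum_kq(k)\Big(1+\frac1n\ln\frac1{q(k)}\Big)^4\le C\bar\eta_j.$$

Thus $\mathbb E\mathcal E\le Cb^2\sum_j\bar\eta_j4^{-j}\le C\kappa b^2$.

*Second bound.* If $Z_k\le4J$, then $\eta(k)|X_k|\le1$, so $\mathcal E_k\le\eta(k)X_k^2\le128\kappa J^4b|X_k|$. If $Z_k>4J$, then (15) gives $\mathcal E_k\le b2^{-j}Z_k^2e^{Z_k/4}\le Cb2^{-j}e^{Z_k-2J}$. Using both parts of (13),

$$\mathbb E\mathcal E\le256\kappa J^5b\,\big(\mathbb E\,\mathbb E_p|\Gamma|+\mathbb E\mathcal E\big)+Cb\varepsilon.$$

The coefficient is at most $1/2$, and $\mathbb E\mathcal E$ is finite by the first bound. Rearranging completes the proof. ■

## Appendix C: Proof of Lemma 3

On positive definite matrices, consider the smooth function

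$$A\mapsto\mathbb E\sqrt{e^{\mathsf T}Ae}+\varepsilon\operatorname{tr}A^{1/2}-\tfrac12\ln\det A.$$

It tends to infinity when an eigenvalue tends to zero or to infinity, so it has a minimizer $A$. With $S=A^{-1/2}$, stationarity reads

$$S^2=\mathbb E\frac{ee^{\mathsf T}}{\|S^{-1}e\|}+\varepsilon S.\tag{16}$$

This implies $S\succeq\varepsilon I$. If $v$ is a unit eigenvector of $S$ with eigenvalue $s$, then $|\langle v,e\rangle|\le\min\{2,s\|S^{-1}e\|\}$. So (16) gives $s^2\le2s+\varepsilon s$, and $S\preceq3I$.

Multiplying (16) by $S^{-2}$ and taking traces gives $\mathbb E\|S^{-1}e\|\le n$. The last claim follows by evaluating the quadratic form (16) at $a$ and using $a^{\mathsf T}Sa\le\|Sa\|$. ■

## Appendix D: Proof of Lemma 4

We condition on the past throughout. Since $x_t$ has a density, $f_t$ and $h_t$ are almost surely differentiable at $x_t$.

*Step 1: Replacing the finite difference.* Fix $i$ and $\gamma$, and write $u=u_t$. The function $\phi$ is convex and $2$-Lipschitz. Convexity gives

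$$\Big|\frac{\phi(x_t+\xi u)-\phi(x_t-\xi u)}{2\xi}-\langle\nabla\phi(x_t),u\rangle\Big|\le\frac{\phi(x_t+\xi u)+\phi(x_t-\xi u)-2\phi(x_t)}{2\xi}.$$

By [2], the average of $\phi$ over $x+\zeta\mathbb B$ has gradient $\frac n\zeta\mathbb E[\phi(x+\zeta v)v]$, where $v$ is uniform on the unit sphere. This gradient is $2n/\zeta$-Lipschitz. The right side above therefore has mean at most $n\xi/\zeta$ over $x_t$.

Let $y=\langle\nabla\phi(x_t),P_i^{-1}\gamma\rangle$, and let $\Gamma^{(i)}$ be the gain (5) with $y$ in place of $\hat y$. Since $\|P_i^{-1}\|\le4\varepsilon^{-3}$, the choice of $\xi$ gives

$$\mathbb E\sup_z|\Gamma_t(z)-\Gamma^{(i)}(z)|\le C(1+\beta)\,\mathbb E\big[(1+\|\gamma\|)|\hat y-y|\big]\le C\varepsilon/\kappa.$$

As $\mathcal Y_t$ is $1$-Lipschitz, it suffices to analyze $\Gamma^{(i)}$.

From now on, condition also on $x_t$, so that $\mathbb E$ averages over $\gamma$. Put $a=\nabla h_t(x_t)$, $W=\|S_ta\|\le3$, $e=\bar x_t-z$, and $e^*=\bar x_t-z_t^*$. By convexity,

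$$\langle a,e^*\rangle\ge\delta_t-3\varepsilon,\qquad\langle\nabla f_t(x_t),e^*\rangle\ge f_t(x_t)-f_t(x_t^*)-3\varepsilon.\tag{17}$$

*Step 2: Mode $0$.* Here $\mathbb E\Gamma^{(0)}(z)=\beta\langle a+\nabla f_t(x_t)/\lambda_t,e\rangle$, whose average under $p_t$ is zero. Lemma 2 applies with $b=C\beta$, because $\kappa\beta J^5=c_0J^52^{-J/2}\le Cc_0$. Its first bound gives $\mathbb E\mathcal Y_t[\Gamma^{(0)}]\le C\kappa\beta^2\le C\varepsilon/\kappa$. By (17),

$$\mathbb E\big[\Gamma^{(0)}(z_t^*)-\mathcal Y_t[\Gamma^{(0)}]\big]\ge\beta\delta_t+\frac\beta{\lambda_t}\big(f_t(x_t)-f_t(x_t^*)\big)-\frac{C\varepsilon}\kappa.\tag{18}$$

*Step 3: Mean gains for $i\ge1$.* If $a=0$, these gains and $\delta_t$ vanish, so assume $a\ne0$. For $e\ne0$, the pair $(y,s(z))$ is centered Gaussian. Its standard deviations are

$$w=(\|a\|^2+4^iW^2)^{1/2}\qquad\text{and}\qquad N\le\min\{2,\ 2^{-i}\|S_t^{-1}e\|\},$$

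and its correlation is $\rho=\langle a,e\rangle/(wN)$. Gaussian integration by parts gives

$$\mathbb E\Gamma^{(i)}(z)=\alpha_i\langle a,e\rangle-\tfrac12ND_i(\rho),\qquad\alpha_i=\frac{\Pr(K<|y|<2K)}K\le1.\tag{19}$$

Here $D_i(\rho)=\operatorname{Cov}(|\psi(wX)|,|X'|)$, where $X,X'$ are standard normal with correlation $\rho$.

We have $\mathbb E[|X'|\mid X]\le|\rho X|+\sqrt{2/\pi}$ and $\mathbb E|X\psi(wX)|=w\alpha_i$. Therefore

$$ND_i(\rho)\le\alpha_i|\langle a,e\rangle|.\tag{20}$$

The function $D_i$ is even and continuous, with $D_i(0)=0$. Price's identity [24] states that $\frac d{d\rho}\mathbb E[F_1(X)F_2(X')]=\mathbb E[F_1'(X)F_2'(X')]$ for Lipschitz $F_1,F_2$ and $|\rho|<1$. Let $\Phi$ denote the standard normal distribution function. For $0\le\rho<1$, we obtain

$$D_i'(\rho)=\frac wK\,\mathbb E\Big[\mathbf 1_{\{K<w|X|<2K\}}\Big(2\Phi\Big(\frac{\rho|X|}{\sqrt{1-\rho^2}}\Big)-1\Big)\Big]\ge0.$$

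In particular, $D_i\ge0$.

Suppose $W\ge\varepsilon^2$. Since $2W<2K$ and $2^{3J}W\ge2^J\ge K$, some mode $i_*$ has $K\le2^{i_*}W<2K$. In that mode, $K\le w\le3K$, so the indicator above forces $1/3<|X|<2$. Moreover,

$$\frac wK\Pr(K<w|X|<2K)\ge2\Phi'(2)>\frac1{10},\qquad2\Phi(\rho/3)-1\ge\frac\rho4\quad(0\le\rho\le1).$$

It follows that

$$\alpha_{i_*}\ge\frac1{30K},\qquad D_{i_*}(\rho)\ge\frac{\rho^2}{80}.\tag{21}$$

*Step 4: The benchmark's gain.* The map $x\mapsto x-|x|/2$ is increasing and $3/2$-Lipschitz, and $\delta_t\ge0$. So (17), (19), and (20) give $\mathbb E\Gamma^{(i)}(z_t^*)\ge\alpha_i(\delta_t/2-5\varepsilon)$. If $\|a\|\ge\varepsilon$, then $W\ge\varepsilon^2$ and (21) applies. Otherwise $\delta_t\le2\varepsilon$. In both cases,

$$\frac1{6J}\sum_{i=1}^{3J}\mathbb E\Gamma^{(i)}(z_t^*)\ge\frac{\delta_t}{360JK}-C\varepsilon.\tag{22}$$

*Step 5: The root value.* Since $\mathbb E_{p_t}e=0$ and $D_i\ge0$, every mode has a nonpositive mean gain under $p_t$. If $W\ge\varepsilon$, then (21) and Lemma 3 give

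$$\sum_{i=1}^{3J}\mathbb E\,\mathbb E_{p_t}\Gamma^{(i)}\le-\frac{2^{i_*}}{1440K^2}\,\mathbb E_{p_t}\frac{\langle a,e\rangle^2}{\|S_t^{-1}e\|}\le-\frac{W-\varepsilon}{1440K}.$$

The final bound holds trivially when $W<\varepsilon$.

By the Cauchy–Schwarz inequality, $\mathbb E|\Gamma^{(i)}(z)|\le2N\Pr(|y|>K)^{1/2}$. When $2^{-i}\le W$, we use $\mathbb E_{p_t}N\le n2^{-i}$ from Lemma 3. When $2^{-i}>W$, we have $w^2\le2$, so $\Pr(|y|>K)^{1/2}\le e^{-K^2/8}\le\varepsilon$. Hence

$$\sum_{i=1}^{3J}\mathbb E\,\mathbb E_{p_t}|\Gamma^{(i)}|\le4nW+12J\varepsilon.$$

Since $|\psi|\le1$ and $P_i\preceq I$, Lemma 2 applies with $b=C$. Its second bound and the identity $\kappa J^5n=c_0/K$ yield

$$\sum_{i=1}^{3J}\mathbb E\mathcal Y_t[\Gamma^{(i)}]\le-\frac W{1440K}+\frac{Cc_0W}K+CJ\varepsilon\le CJ\varepsilon.\tag{23}$$

The constants here do not depend on $c_0$, so the last inequality holds for small $c_0$. Adding half of (18) to (22), and subtracting (23) divided by $6J$, proves the lemma. ■

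## Appendix E: Proof of Lemma 5

Fix the observer's independent randomness. Define

$$M=\sum_{s=1}^\tau U_s(U_s^{\mathsf T}\Sigma U_s)^{-1}U_s^{\mathsf T},\qquad\mu=\frac{d'}{n^2\nu^2},\qquad\mathrm{df}(X)=\operatorname{tr}[X(\mu I+X)^{-1}].$$

Then $\tau/\mu\le2c_1^2n^2$ and $\|M\|\le\tau n^2$.

*Step 1: The posterior of $\theta$.* The joint law of $(\theta,B)$ is rotationally invariant. So, given $B$, the vector $\theta$ is centered Gaussian on $\ker B^{\mathsf T}$ with covariance $I/d'$. Each $U_s$ is a function of earlier observations. Given $B$ and all observations, $\theta$ is therefore Gaussian with precision $d'(I+M_0/\mu)$, where $M_0$ is the compression of $M$ to $\ker B^{\mathsf T}$.

Since $\mathbb E\|\theta\|^2=1$, the posterior mean $\hat\theta$ satisfies $\mathbb E\|\hat\theta\|^2=\mathbb E\,\mathrm{df}(M_0)/d'$. Let $\Pi$ be the projector onto $\theta^\perp$, and put $\bar M=\Pi M\Pi$. As $\bar M$ is a compression of codimension one, eigenvalue interlacing gives $\mathrm{df}(M_0)\le\mathrm{df}(M)\le\mathrm{df}(\bar M)+1$. Thus

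$$\mathbb E\langle\theta,x_s\rangle=\mathbb E\langle\hat\theta,x_s\rangle\le\Big(\frac{2\,\mathbb E\,\mathrm{df}(\bar M)+2}n\Big)^{1/2}.\tag{24}$$

*Step 2: Integration by parts in $B$.* Condition on $\theta$, and identify $\theta^\perp$ with $\mathbb R^{n-1}$, so that $B$ is a standard Gaussian matrix. Put

$$V_s=\Pi U_s(U_s^{\mathsf T}\Sigma U_s)^{-1/2},\qquad Q_s=V_sV_s^{\mathsf T},\qquad A=\mu I+\bar M,\qquad H=\bar MA^{-1}.$$

Then $\bar M=\sum_sQ_s$ and $\|B^{\mathsf T}V_s\|\le1$. Consequently,

$$\operatorname{tr}(B^{\mathsf T}\bar MB)\le2\tau.\tag{25}$$

Hold the observations fixed, which also fixes every $U_s$. The derivative of $H$ with respect to $B$ in a direction $E$ is

$$\partial_EH=-\mu\sum_sA^{-1}Q_s(EB^{\mathsf T}+BE^{\mathsf T})Q_sA^{-1}.$$

The gradient in $B$ of the log-likelihood of the observations is

$$Z=\sum_sV_s(\omega_s\omega_s^{\mathsf T}-I_2)V_s^{\mathsf T}B,\qquad\omega_s=n(U_s^{\mathsf T}\Sigma U_s)^{-1/2}U_s^{\mathsf T}(a_s-\nu\theta).$$

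Given $\theta$, $B$, and the past, $\omega_s$ is standard normal in $\mathbb R^2$.

Integrate the divergence of $HB$ times the joint density, first over $B$ and then over the observations. The boundary terms vanish, because $\Sigma\succeq n^{-2}I$ keeps the likelihood bounded and $B$ has a Gaussian density. We obtain

$$d\,\mathbb E\operatorname{tr}H=\mathbb E\operatorname{tr}(B^{\mathsf T}HB)-\mathbb E\sum_E\langle E,(\partial_EH)B\rangle-\mathbb E\langle HB,Z\rangle,\tag{26}$$

where $E$ runs over the matrix units. The estimates below also show that each term is integrable.

*Step 3: The three terms.* Since $H\preceq\bar M/\mu$, the first term is at most $2\tau/\mu$ by (25).

For the second, use the identities $\sum_E\langle E,XEY\rangle=\operatorname{tr}X\operatorname{tr}Y$ and $\sum_E\langle E,XE^{\mathsf T}Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. With $l_s=\operatorname{tr}(V_s^{\mathsf T}A^{-1}V_s)$, they give

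$$\Big|\sum_E\langle E,(\partial_EH)B\rangle\Big|\le(\sqrt2+1)\,\mu\sum_sl_s\|V_s^{\mathsf T}A^{-1}B\|_F\le5\sqrt{n\tau}.$$

The last step is the Cauchy–Schwarz inequality, with $l_s\le2$, $\sum_sl_s\le n$, $\mu^2A^{-1}\bar MA^{-1}\preceq\bar M$, and (25).

For the third, $HAH\preceq\bar M$ and (25) give $|\langle HB,Z\rangle|\le\sqrt{2\tau}\,\|A^{-1/2}Z\|_F$. We bound this norm by the usual self-normalized martingale argument (cf. [25]). Let $Z_s$ and $A_s$ be the partial sums corresponding to $Z$ and $A$, with $Z_0=0$ and $A_0=\mu I$.

Given $\theta$, $B$, and the past, the matrix $A_s\succeq A_{s-1}$ is known. The increment $X=Z_s-Z_{s-1}$ is conditionally centered with $\mathbb EXX^{\mathsf T}\preceq3Q_s$, because $\mathbb E(\omega_s\omega_s^{\mathsf T}-I_2)^2=3I_2$. Induction on $s$ therefore gives

$$\mathbb E\|A^{-1/2}Z\|_F^2\le3\,\mathbb E\sum_s\operatorname{tr}(A_s^{-1}Q_s)\le3\,\mathbb E\ln\det(A/\mu)\le3n\ln(1+n^4)\le15n\ln n.$$

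Substituting the three estimates into (26),

$$d\,\mathbb E\,\mathrm{df}(\bar M)\le4c_1^2n^2+5\sqrt{n\tau}+\sqrt{30n\tau\ln n}\le15\sqrt{c_1}\,n^2.$$

Since $d\ge n/3$, the right side of (24) is at most $(90\sqrt{c_1}+2/n)^{1/2}$. This is at most $1/8$ for small $c_1$ and large $n$. ■

## Appendix F: Proof of Lemma 6

Fix the observer's independent randomness. A two-dimensional marginal of the noise has density proportional to $([1-\|z\|^2]^+)^p$, where $p=(n'-4)/2\ge3$. This density is continuously differentiable. Under it, $\|z\|^2\sim\mathrm{Beta}(1,p+1)$, so its location Fisher information has trace

$$\mathbb E\frac{4p^2\|z\|^2}{(1-\|z\|^2)^2}=\frac{4p(p+1)}{p-1}\le4n'.$$

Let $Z$ be the gradient in $\theta$ of the log-likelihood of all observations. Its increments are martingale differences, so $\mathbb E\|Z\|^2\le4n'\tau\nu^2$. Integrating by parts in each coordinate of $\theta$, as in the proof of the van Trees inequality, gives

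$$\mathbb E\langle\theta,x_s\rangle=\sum_i\mathbb E\Big[\frac{1/n'-\theta_i^2}2\,x_{s,i}Z_i\Big]\le\frac{\mathbb E\|Z\|}{2n'}\le\nu\sqrt{\tau/n'}\le2c_1.$$

This is at most $1/12$ for $c_1\le1/24$. ■
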